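# The Exact Order of Convexified Newton and Gram–Schmidt Quasi-Newton Methods for Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider methods that approach a regular solution of an equality constrained problem through convex quadratic programs, with unit steps and with the multipliers taken from the subproblem. No rule that computes the convex model continuously from the current Hessian of the Lagrangian and the current constraint Jacobian can guarantee an R-order above $\tau=1.6956\ldots$, the real root of $\tau^3=\tau^2+2$. The matrix used by Moraru attains this order.

We also determine the order of Moraru's two Gram–Schmidt algorithms for $n$ variables and $r$ constraints. The first, with a constant penalty matrix, has cycles of length $N=n$. The second has $N=n-r$, and we assume $N\ge3$. For almost all polynomial problems, nearby starting points and small scale factors of the difference steps, the order is $1$ with the original steps, and exactly $(1+\sqrt N)^{1/N}$ with steps proportional to the squared residual.

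Key words: Quasi-Newton methods, Constrained optimization, Convexification, Order of convergence, Lower bounds.

## 1 Introduction

The subject of this paper is the local rate at which one can approach a solution $x_*\in R^n$ of the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1}$$

where $h:R^n\to R^r$, $1\le r<n$. We write $z=(x,\lambda)$, $L(z)=f(x)+\lambda^Th(x)$, $W(z)=\nabla^2_{xx}L(z)$ and $F(z)=(\nabla_xL(z),h(x))$. The Jacobian of $h$ is $J(x)$, and a star marks values at $z_*=(x_*,\lambda_*)$. The standing conditions are:

1) $f$ and $h$ have Lipschitz second derivatives near $x_*$;
2) $J_*$ has rank $r$;
3) $F(z_*)=0$;
4) $W_*$ is positive definite on $\ker J_*$.

Every method below minimizes $\frac12(x-x_k)^TA_k(x-x_k)+\nabla f(x_k)^T(x-x_k)$ under the linearized constraints. The minimizer and its multipliers form the next pair, so that

$$\begin{aligned}A_k(x_{k+1}-x_k)+\nabla f(x_k)+J(x_k)^T\lambda_{k+1}&=0,\\ h(x_k)+J(x_k)(x_{k+1}-x_k)&=0.\end{aligned}\tag{2}$$

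Put $\varepsilon_k=\|x_k-x_*\|$, $\ell_k=\|\lambda_k-\lambda_*\|$ and $\delta_k=\varepsilon_k+\ell_k$. The order of a convergent sequence means its R-order, $\liminf(\ln(1/\varepsilon_k))^{1/k}$. The letters $C,c$ denote positive constants independent of $k$.

The choice $A_k=W(z_k)$ is Newton's method. It has order at least 2, but its subproblems may be nonconvex. Moraru [1] obtains convex subproblems from the matrix

$$M(z)=W(z)+J(x)^TDJ(x),\tag{3}$$

and then proposes two quasi-Newton algorithms based on the Gram–Schmidt constructions of [2,3]. The rate stated in [1] for $\{x_k\}$ is two-step superlinear.

One-step superlinear convergence is characterized by Boggs, Tolle and Wang [4]. The examples of Byrd [5] and Yuan [6] show that an exact Hessian on the tangent space alone does not ensure it. It is also known that (3) preserves the Newton step in $x$ and only shifts the multipliers, so that removing the shift restores Newton's method (see [1,7], and [8,9] for later convexification procedures). These results do not say how much is lost when the output of the subproblem is used as it stands, or whether another convex model would lose less.

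Section 2 answers both questions. Let $\tau=1.6956\ldots$ be the real root of $\tau^3=\tau^2+2$. The matrix (3) guarantees order $\tau$, and no continuous convexification rule $A_k=\Phi(W(z_k),J(x_k))$ guarantees more. This bound does not concern methods that correct the multipliers afterwards.

Sections 3 and 4 treat the quasi-Newton algorithms, the first with constant $D$ and the second with $n-r\ge3$. For almost all polynomial data, in the sense defined in Section 2, their order is 1 with the difference steps of [1]. Steps tied to the residual raise it to exactly

$$\tau_N=(1+\sqrt N)^{1/N},$$

where $N=n$ and $N=n-r$ respectively, and no sequence of steps fixed in advance does better. For comparison, the classical secant order is the positive root $\rho_N$ of $\rho^N(\rho-1)=1$ (see [10]). Since $\ln\tau_N/\ln\rho_N\to1/2$, the improved algorithms still need asymptotically twice as many iterations as a method of that order.

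## 2 The convexified method and its order

We shall use the following fact. If $B$ has full row rank and a symmetric matrix $E$ vanishes on $\ker B$, then

$$E=B^T(Y^TEY)B\tag{4}$$

for any right inverse $Y$ of $B$. This follows from $E(I-YB)=0$ and symmetry.

**Lemma 1** *Let $\bar A=W_*+J_*^T\bar DJ_*$ for some matrix $\bar D$, and let $\alpha_k=\|A_k-\bar A\|+\varepsilon_k$. If $\alpha_k$ is small enough, then (2) has a unique solution, and*

$$\begin{aligned}\varepsilon_{k+1}&\le C\alpha_k\varepsilon_k, & \ell_{k+1}&\le C(\|h(x_k)\|+\alpha_k\varepsilon_k),\\ \ell_{k+1}&\le C\varepsilon_k, & \|h(x_{k+1})\|&\le C\varepsilon_k^2.\end{aligned}\tag{5}$$

*Proof.* Take $x_*=0$. By Taylor's formula, (2) can be written as

$$\begin{bmatrix}A_k&J(x_k)^T\\J(x_k)&0\end{bmatrix}\begin{bmatrix}x_{k+1}\\ \lambda_{k+1}-\lambda_*-\bar Dh(x_k)\end{bmatrix}=\begin{bmatrix}(A_k-\bar A)x_k\\0\end{bmatrix}+O(\varepsilon_k^2).$$

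For $\alpha_k=0$ the matrix on the left differs from the nonsingular matrix $F'(z_*)$ by a block row operation. Its inverse is therefore bounded for small $\alpha_k$, which gives the first line of (5). The second line follows from $h(x_k)=O(\varepsilon_k)$ and $h(x_{k+1})=O(\|x_{k+1}-x_k\|^2)$. ∎

From now on, $D$ in (3) is a fixed symmetric positive definite matrix for which $M(z_*)$ is positive definite.

**Lemma 2** *Let $A_k=M(z_k)$ and let $\delta_0$ be small. Then $\delta_k\le C\delta_0$, $z_k\to z_*$ and $\varepsilon_k\le2^{-\tau^k}$.*

*Proof.* Here $\alpha_k\le C\delta_k$. Induction with (5) gives $\varepsilon_{k+1}\le\varepsilon_k/2$ and $\ell_{k+1}\le C\varepsilon_k$, and hence the first two assertions. For $k\ge1$ and a suitable $C\ge1$, (5) also gives

$$\varepsilon_{k+1}\le C\varepsilon_k\delta_k,\qquad\delta_{k+1}\le C\max\{\varepsilon_{k-1}^2,\ \varepsilon_k\delta_k\}.$$

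The inequalities

$$C\varepsilon_k\le2^{-\tau^k},\qquad C\delta_k\le2^{-(\tau-1)\tau^k}$$

hold for $k=0,1$ when $\delta_0$ is small. They extend to all $k$ by induction, because $(\tau-1)\tau^{k+1}=2\tau^{k-1}\le\tau^{k+1}$. ∎

We turn to the lower bound. Call $(H,B)$ an *indefinite pair* if $B$ is an $r\times n$ matrix of rank $r$, and $H$ is a symmetric matrix which is positive definite on $\ker B$ and has a negative eigenvalue. In the next lemma the symmetric matrices $D_k$ may be unbounded and may be chosen with full knowledge of the problem.

**Lemma 3** *For every indefinite pair $(H,B)$ there are a problem with quadratic $f,h$ and $(W_*,J_*)=(H,B)$, a neighbourhood $\Omega$ of $z_*$, and starting points arbitrarily close to $z_*$, with the following property. If a sequence satisfying (2) stays in $\Omega$, and every $A_k$ is positive semidefinite and has the form*

$$A_k=W(z_k)+J(x_k)^TD_kJ(x_k),$$

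*then $\varepsilon_k\ge\exp(-C\tau^k)$ for all $k$.*

*Proof.* Choose $u\in\ker B$ with $u^THu=1$. Take a vector of negative curvature for $H$ and subtract its $H$-orthogonal projection on $\ker B$. The curvature remains negative. After scaling we have a vector $v$, $H$-orthogonal to $\ker B$, with $v^THv=-1$. Put $a=Bv\ne0$ and

$$f(x)=\tfrac12x^THx,\qquad h(x)=Bx+\tfrac12(u^THx)^2a.$$

Then $z_*=0$. Let $\Omega=\{z:|a^T\lambda|<1/2\}$, and write

$$t_k=u^THx_k,\quad y_k=-v^THx_k,\quad\mu_k=a^T\lambda_k,\quad\sigma_k=a^TD_ka.$$

We have $W(z_k)=H+\mu_kHuu^TH$, $J(x_k)u=t_ka$ and $J(x_k)v=a$. Thus $v^TA_kv\ge0$ means $\sigma_k\ge1$.

Start from $x_0=t_0u$ and $\lambda_0=t_0^2a/\|a\|^2$, with small $t_0>0$. By the second equation of (2), $h(x_k)=\beta_ka$, where $\beta_0=t_0^2/2$ and $\beta_{k+1}=(t_{k+1}-t_k)^2/2$. Hence $x_k-(\beta_k-t_k^2/2)v\in\ker B$, so $y_k=\beta_k-t_k^2/2$. In particular,

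$$y_{k+1}=t_k(t_k/2-t_{k+1}).\tag{6}$$

The first equation of (2) reads

$$Hx_{k+1}+\mu_k(t_{k+1}-t_k)Hu+J(x_k)^T(\lambda_{k+1}-\beta_kD_ka)=0.$$

Multiplying by $v^T$ and by $u^T$, and using (6), we obtain

$$\mu_{k+1}=y_{k+1}+\sigma_k\beta_k,\qquad(1+\mu_k-t_k^2)\,t_{k+1}=(\mu_k-t_k^2/2)\,t_k.\tag{7}$$

We claim that $t_k>0$, $\mu_k\ge t_k^2$ and $\beta_k\ge t_k^2/2$. This holds for $k=0$. If it holds for $k$, then (7) and $\mu_k<1/2$ give

$$\mu_k/3\le t_{k+1}/t_k\le1/3.$$

It follows that $y_{k+1}\ge0$, $\mu_{k+1}\ge\beta_k\ge t_{k+1}^2$ and $\beta_{k+1}\ge\frac29t_k^2\ge t_{k+1}^2/2$. The claim is proved.

For $k\ge2$ we now have $\mu_k\ge\beta_{k-1}\ge\frac29t_{k-2}^2$, and therefore

$$t_{k+1}\ge\tfrac2{27}\,t_k\,t_{k-2}^2.$$

The numbers $g_k=\ln(4/t_k)$ satisfy $g_{k+1}\le g_k+2g_{k-2}$, so $g_k\le C\tau^k$. Finally, $t_k\le\|Hu\|\varepsilon_k$. ∎

**Theorem 1** *Let $\Phi$ be a continuous map on a nonempty open set $\mathcal O$ of indefinite pairs. Suppose that each $\Phi(H,B)$ is symmetric, positive semidefinite, and positive definite on $\ker B$. Put $A_k=\Phi(W(z_k),J(x_k))$.*

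*Then there are a problem with $f,h$ of degree at most two and $(W_*,J_*)\in\mathcal O$, a neighbourhood $\Omega$ of $z_*$, and starting points arbitrarily close to $z_*$, for which the sequence (2) either leaves $\Omega$ or satisfies $\varepsilon_k\ge\exp(-C\tau^k)$ for infinitely many $k$.*

*Proof.* For a pair in $\mathcal O$, let $E=\Phi(H,B)-H$ and let $P$ be the orthogonal projector on $\ker B$. There are three cases. In each of them $f=\frac12x^THx$ and $z_*=0$, and $\Omega$ is so small that $(W(z),J(x))\in\mathcal O$ on it.

*Case 1: $PEP\ne0$ for some pair.* Take $h=Bx$, and let the columns of $Z$ be a basis of $\ker B$. Feasible iterates $x_k=Zy_k$ satisfy

$$y_{k+1}=(Z^T\Phi Z)^{-1}Z^TEZ\,y_k.$$

This matrix is nonzero and similar to a symmetric one, so it has a real nonzero eigenvalue. If we start on the corresponding eigenvector, $\varepsilon_k$ is a nonvanishing geometric progression.

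*Case 2: $PEP=0$ throughout $\mathcal O$, but $PEv\ne0$ for some pair and some vector $v$.* The mechanism here is that of [5,6]. Put $a=Bv$ and $h=Bx+\frac12\|x\|^2a$. Then

$$J(x)v=(1+x^Tv)a,\qquad W(z)=H+(a^T\lambda)I.$$

By continuity we can shrink $\Omega$ so that on it $\|x\|\le1$, $|x^Tv|\le1/2$, $\|PEv\|\ge c$, and the matrix of the system (2) has a bounded inverse. The last property gives $\ell_{k+1}\le C\varepsilon_k$.

Evaluate $P,E,W$ at $z_{k+1}$. Since $h(x_{k+1})=\frac12\|x_{k+1}-x_k\|^2a$, the vector $x_{k+2}-x_{k+1}+\beta v$ lies in $\ker J(x_{k+1})$ for

$$\beta=\frac{\|x_{k+1}-x_k\|^2}{2(1+x_{k+1}^Tv)}.$$

Apply $P$ to the first equation of (2) at step $k+1$. As $PEP=0$, the result is

$$\beta PEv=P\big(Wx_{k+2}-(a^T\lambda_{k+1})x_{k+1}\big).$$

Hence $c\varepsilon_k^2\le\varepsilon_{k+2}+\varepsilon_k\varepsilon_{k+1}$ whenever $\varepsilon_{k+1}\le\varepsilon_k/2$. So there is $\gamma\in(0,1)$ such that, for every $k$,

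$$\varepsilon_{k+1}\ge\gamma\varepsilon_k\quad\text{or}\quad\varepsilon_{k+2}\ge\gamma\varepsilon_k^2.$$

For $g_k=-\ln(\gamma^3\varepsilon_k)$ this implies $g_{k+1}\le\frac43g_k$ or $g_{k+2}\le2g_k$. Starting from any $x_0\ne0$, we get $g_k\le2^{k/2}g_0$ for infinitely many $k$. It remains to note that $\sqrt2<\tau$.

*Case 3: $PE=0$ throughout $\mathcal O$.* By (4), all the matrices $A_k$ have the form required in Lemma 3. We apply that lemma to any pair in $\mathcal O$. ∎

Lemma 2 and Theorem 1 show that (3) has the best guaranteed order among these rules. We next show that this worst case is also typical. The tool is the Green function argument of complex dynamics (see [11]), in the following form.

**Lemma 4** *Let $U\subset\mathbb C^q$ be open and connected, let $\varphi_k:U\to\mathbb C^n$ be holomorphic with $\|\varphi_k\|\le1$, and let $g_k>0$ for $k\ge1$. Suppose that for some $\pi\in U$ and $\pi'\in\mathbb C^q$,*

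$$\varphi_k(\pi+t\pi')=c_kt^{m_k}+O(t^{m_k+1}),\qquad0\le m_k\le Cg_k,\qquad\|c_k\|\ge e^{-Cg_k}.$$

*The remainders need not be uniform in $k$. Then at almost every real point of $U$ we have $\|\varphi_k\|\ge\exp(-k^2g_k)$ for all large $k$.*

*Proof.* We use three standard facts [12,13]:

- on a connected open set, a decreasing limit of plurisubharmonic functions is plurisubharmonic or identically $-\infty$;
- in the first case it is locally integrable;
- a subharmonic function on a disc, not identically $-\infty$, is finite almost everywhere on each segment.

Fix $\rho\in(0,1)$ with $\pi+t\pi'\in U$ for $|t|\le\rho$. The function $\ln\|t^{-m_k}\varphi_k(\pi+t\pi')\|$ is subharmonic. Hence the mean of $\ln\|\varphi_k\|$ on the circle $|t|=\rho$ is at least $\ln\|c_k\|+m_k\ln\rho\ge-Cg_k$. The series of nonpositive terms

$$G=\sum_{k\ge1}\frac{\ln\|\varphi_k\|}{k^2g_k}$$

therefore has a finite mean on this circle. So $G$ is plurisubharmonic and locally integrable.

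In a polydisc with a real centre, choose a point where $G$ is finite. Replace its coordinates by real ones, one at a time. By the third fact and Fubini's theorem, $G$ is finite at almost every real point of the polydisc. At such a point the terms of the series tend to zero. ∎

Fix a degree $d\ge3$, and consider problems with polynomial $f,h$ of degree at most $d$, normalized by $x_*=0$ and $f(0)=0$. Such a problem is given by a vector $p$ consisting of $\lambda_*$, the coefficients of $h$ of degrees $1,\dots,d$, and those of $f$ of degrees $2,\dots,d$. The linear part of $f$ is fixed by condition 3).

The *data* of a run are $(p,z_0-z_*)$. A statement holds *for almost all data* if, for every $p_0$ satisfying the assumptions of the method, it fails only on a set of Lebesgue measure zero in some neighbourhood of $(p_0,0)$.

**Theorem 2** *For $A_k=M(z_k)$ and almost all data,*

$$\exp(-k^2\tau^k)\le\varepsilon_k\le2^{-\tau^k}$$

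*for all large $k$. In particular, the order is exactly $\tau$.*

*Proof.* Let $\Pi(p)$ be the polynomial $\det F'(z_*)$. The estimates of Lemmas 1 and 2 for the system (2) need only $\Pi(p)\ne0$. They remain valid for complex data, with transposition taken without conjugation, and their constants are locally uniform in $p$.

Thus, for each complex $p_0$ with $\Pi(p_0)\ne0$, there is a ball around $(p_0,0)$ on which all the $x_k$ are holomorphic functions of the data, bounded by 1. The union $U$ of these balls is connected, because the set $\{\Pi\ne0\}$ is connected.

Apply Lemma 3 with $B=[0\ \ I]$ and $H=\operatorname{diag}(I,-D/2)$, for which $M(z_*)$ is positive definite. By Lemma 2, a sequence starting close to $z_*$ stays in $\Omega$, and its matrices $M(z_k)$ are positive definite. We obtain a point of $U$ at which $\varepsilon_k\ge\exp(-C\tau^k)$. Lemma 4 with $\varphi_k=x_k$, $m_k=0$ and $g_k=\tau^k$ gives the lower estimate. The upper one is Lemma 2. ∎

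## 3 The order of the Quasi-Newton algorithm

We recall the first algorithm of [1], with constant $D$. All its vectors are divided by the difference step, which does not change the matrices.

Let $N=n$, and let $v_1,\dots,v_n$ be the coordinate vectors. For $k=\xi N+s$ with $0\le s<N$, put $w_k=v_{s+1}$ and

$$e_{i,k}=\frac{\nabla_xL(x_i+\eta_ir_i,\lambda_k)-\nabla_xL(x_i,\lambda_k)+J(x_k)^TD\,[h(x_i+\eta_ir_i)-h(x_i)]}{\eta_i},\tag{8}$$

$$r_k=w_k-\sum_{i=\xi N}^{k-1}\frac{w_k^Te_{i,k}}{r_i^Te_{i,k}}\,r_i,\qquad A_k=\sum_{i=k-N+1}^{k}\frac{e_{i,k}e_{i,k}^T}{r_i^Te_{i,k}}.\tag{9}$$

As in formula (14) of [1], the stored differences are combined with the current multipliers and Jacobian. For $\eta_i=0$ the quotient (8) means its limit. The first cycle serves to fill the sum in (9): we keep $z_0=\dots=z_{N-1}$ and use (2) for $k\ge N-1$.

We consider the difference steps

$$\eta_k=\theta\,\omega_k\,\big(F(z_k)^TF(z_k)\big)^{\kappa},\tag{10}$$

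where the real sequence $|\omega_k|\le1$ and the integer $\kappa\ge0$ are fixed. The steps of [1] correspond to $\kappa=0$, $\omega_k\to0$ and $c\le|\omega_{k+1}/\omega_k|\le1$. The scale factor $\theta$ is now included in the data, so "almost all" refers to a neighbourhood of $(p_0,0,0)$ in the space of triples $(p,z_0-z_*,\theta)$.

The oldest and the newest cycle represented in $A_k$ begin at the indices

$$\nu=\nu(k)=N\lfloor(k-N+1)/N\rfloor,\qquad\iota=\iota(k)=N\lfloor k/N\rfloor.$$

Define

$$m_0=\dots=m_{N-1}=1,\qquad m_{k+1}=m_k+m_{\nu(k)}\quad(k\ge N-1).\tag{11}$$

A similar delay occurs in the asynchronous Newton method of Bojańczyk [14]. Summing (11) over a cycle gives $m_N=2$ and

$$m_{(\xi+1)N}=2m_{\xi N}+(N-1)\,m_{(\xi-1)N},\qquad\xi\ge1.$$

The characteristic roots are $1\pm\sqrt N$. Since $m_k\le m_{k+1}\le2m_k$, we get $c\tau_N^k\le m_k\le C\tau_N^k$.

**Lemma 5** *For small $\delta_0$ and $|\theta|$, the algorithm is well defined and $z_k\to z_*$. If $\eta_k\to0$, then $\{x_k\}$ converges one-step superlinearly. If $\kappa\ge1$, then $\varepsilon_k\le2^{-m_k}$, so the order is at least $\tau_N$.*

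*Proof.* We have

$$e_{i,k}=\int_0^1\big[W(x_i+t\eta_ir_i,\lambda_k)+J(x_k)^TDJ(x_i+t\eta_ir_i)\big]r_i\,dt.$$

The matrix $A_k$ is one of $N$ fixed functions of the arguments $x_j,\eta_j$ for $\nu\le j\le k$ and $\lambda_j$ for $\nu<j\le k$. The multiplier $\lambda_\nu$ does not occur, because $r_\nu=w_\nu$ and $k>\nu$.

When all $z_j=z_*$ and all $\eta_j=0$, formula (9) is exact conjugation with respect to $\bar A=M(z_*)$. Its denominators are then the ratios of consecutive leading principal minors of $\bar A$, and $A_k=\bar A$. The $N$ functions are therefore Lipschitz near this point, and

$$\alpha_k\le C\Big(\max_{\nu\le j\le k}(\varepsilon_j+|\eta_j|)+\max_{\nu<j\le k}\ell_j\Big).\tag{12}$$

Induction with (5) and (12) gives $\varepsilon_{k+1}\le\varepsilon_k/2$ and $\ell_{k+1}\le C\varepsilon_k$ for $k\ge N-1$. If $\eta_k\to0$, then $\alpha_k\to0$. This proves the first two assertions.

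Let $\kappa\ge1$. Then $|\eta_j|\le C\varepsilon_{j-1}^2$ for $j\ge N$. With a suitable $C\ge1$ we obtain

$$\varepsilon_{k+1}\le C\varepsilon_k\delta_0\quad(\nu=0),\qquad\varepsilon_{k+1}\le C\varepsilon_k\max\{\varepsilon_\nu,\varepsilon_{\nu-1}^2\}\quad(\nu\ge N).$$

Take $C\delta_0\le1/2$. Since $2m_{\nu-1}\ge m_\nu$, induction gives $C\varepsilon_k\le2^{-m_k}$. ∎

**Theorem 3** *Fix $\{\omega_k\}$ and $\kappa$ in (10). The following statements hold for almost all data.*

*(a) We have $\varepsilon_k\ge\exp(-k^2\tau_N^k)$ for all large $k$. Thus the order is at most $\tau_N$, and it equals $\tau_N$ if $\kappa\ge1$.*

*(b) If $\kappa=0$ and $|\omega_k|\ge c^{k+1}$ for some $c>0$, as in [1], then $\varepsilon_k\ge\exp(-k^4)$ for all large $k$. Thus the order is 1.*

*Proof.* Let $\Pi(p)$ be the product of $\det F'(z_*)$ and the leading principal minors of $M(z_*)$. The proof of Lemma 5 applies to complex data with $\Pi(p)\ne0$, locally uniformly in $p$. As in Theorem 2, we obtain a connected open set $U$, containing all points $(p,0,0)$ with $\Pi(p)\neq0$, on which the $x_k$ are holomorphic and bounded by 1. For each assertion it suffices to find one line to which Lemma 4 applies. Coordinates are denoted by $x^{(i)}$.

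(a) Let $h=Bx$ have the components $x^{(1)}-x^{(n)}$ and $x^{(i)}$, $2\le i\le r$. Put $u=v_1+v_n$ and

$$f(x)=\tfrac12x^T(I-B^TDB)x+\tfrac16(u^Tx)^3.$$

Take $\theta=0$, $\lambda_0=\lambda_*=0$ and $x_0=tu$. At a point $t_iu$ the matrix (3) equals $I+2t_iuu^T$. The coordinates $2,\dots,n-1$ decouple in (9) and remain zero in (2). Hence $x_k=t_ku$, where

$$t_{k+1}=t_k-\frac{2t_k+4t_k^2}{u^TA_ku}.\tag{13}$$

We show by induction that $t_k=c_kt^{m_k}+O(t^{m_k+1})$ with a nonzero integer $c_k$. This is clear for $k\le n-1$.

The term of index $i$ in (9) contributes to $u^TA_ku$ the amount

$$\frac{(u^Tr_i)^2(1+4t_i)^2}{r_i^Tr_i+2t_i(u^Tr_i)^2}.$$

Only two contributions are nonzero. They come from

$$r_\iota=v_1,\qquad r_{\nu+n-1}=v_n-\frac{2t_\nu}{1+2t_\nu}\,v_1.$$

Expanding them gives $u^TA_ku=2+6t_\iota-4t_\nu+6t_{\nu+n-1}+O(t^{2m_\nu})$. By (13),

$$t_{k+1}=t_k\big[3t_\iota-2t_\nu+3t_{\nu+n-1}-2t_k+O(t^{2m_\nu})\big].$$

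Now $t_0=\dots=t_{n-1}$, and $m_j$ is strictly increasing for $j\ge n-1$. So the bracket equals $\gamma t_\nu+O(t^{m_\nu+1})$, with $\gamma$ given by the table:

| | $k=\nu+n-1$ | $k>\nu+n-1$ |
|---|---|---|
| $\nu=0$ | $2$ | $1$ |
| $\nu\ge n$ | $1$ | $-2$ |

Thus $t_{k+1}$ has the leading exponent (11) and the leading coefficient $c_{k+1}=\gamma c_kc_\nu$, a nonzero integer. Lemma 4 applies with $g_k=\tau_N^k$.

(b) Let $h$ consist of the last $r$ coordinates of $x$, and let $f=\frac12x^Tx+\frac13(x^{(1)})^3$. Fix a small $\theta\ne0$, and take $\lambda_0=0$, $x_0=tv_1$. The first coordinate decouples, so $x_k=t_kv_1$ with

$$t_{k+1}=t_k\,\frac{\eta_\iota+2t_\iota-t_k}{1+\eta_\iota+2t_\iota}.$$

Hence $t_k=c_kt+O(t^2)$, where

$$|c_k|=\prod_{j=N-1}^{k-1}\left|\frac{\eta_{\iota(j)}}{1+\eta_{\iota(j)}}\right|\ge e^{-Ck^2}.$$

Lemma 4 applies with $g_k=k^2$ and all exponents equal to 1. ∎

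*Remark.* The restriction to constant $D$ has a reason. Formula (16) of [1] allows a separate penalty $\sigma_iI$ for each direction. For a quadratic program it reads $\sigma_i=\delta-r_i^TWr_i/\|Jr_i\|^2$, with any $\delta>0$ that makes $\sigma_i$ positive. Take $f=-x^{(1)}x^{(2)}$, $h=x^{(1)}+x^{(2)}$ and $\delta=1/4$. Every cycle then produces

$$r=(1,0),\ \ \sigma=\tfrac14,\ \ e=(\tfrac14,-\tfrac34);\qquad r=(3,1),\ \ \sigma=\tfrac58,\ \ e=(\tfrac32,-\tfrac12).$$

For the tangent vector $u=(1,-1)$ we have $u^TA_ku=5$, while $u^TWu=2$. Feasible iterates therefore satisfy $x_{k+1}=\frac35x_k$, and even two-step superlinear convergence fails.

## 4 The order for the second construction of the matrices

The second algorithm of [1] takes differences only along tangent directions. Let $N=n-r\ge2$. Write $J=[J_1\ \ J_2]$, assume that the $r\times r$ block $J_2(x_*)$ is nonsingular, and put

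$$Z(x)=\begin{bmatrix}I\\-J_2(x)^{-1}J_1(x)\end{bmatrix}.$$

This is the null space basis produced by elimination. We use (8)–(10) with $D=0$, taking $w_k$ to be column $s+1$ of $Z(x_k)$. Thus each basis vector is computed at the point where its difference is taken.

**Theorem 4** *For this algorithm, Lemma 5 and Theorem 3(b) hold when $N=n-r\ge2$. Theorem 3(a) holds when $N\ge3$.*

*Proof.* At the solution, and with zero steps, (9) conjugates the columns of $Z_*$ with respect to $W_*$. It yields

$$\bar A=W_*Z_*(Z_*^TW_*Z_*)^{-1}Z_*^TW_*.$$

Since $(\bar A-W_*)Z_*=0$, formula (4) shows that $\bar A$ has the form required in Lemma 1. The denominators in (9) are now ratios of leading principal minors of $Z_*^TW_*Z_*$. Near the solution they are positive, so $A_k$ is positive semidefinite. By continuity it is positive definite on $\ker J(x_k)$. The rest of the proof of Lemma 5 is unchanged.

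To construct $U$, take for $\Pi$ the product of $\det F'(z_*)$, $\det J_2(x_*)$ and the numerators of these minors. The example for Theorem 3(b) applies unchanged. It remains to find a line for assertion (a).

Let $N\ge3$. Let $h$ consist of the last $r$ coordinates, let $f$ depend only on the first $N$, and take $\theta=0$, $\lambda_0=0$ and a feasible $x_0$. The iteration then takes place in $R^N$.

Formulas (2), (8) and (9) are invariant under a linear change of variables $y=Sx$, with $w,r$ replaced by $Sw,Sr$ and $e$ by $S^{-T}e$. We put $y^{(1)}=x^{(1)}-x^{(N)}$ and keep the other coordinates. The vectors $w$ become $v_1,\dots,v_{N-1},v_N-v_1$. Choose

$$f=\tfrac12y^Ty+\psi(y),\qquad\psi(y)=\tfrac12\,y^{(1)}\big(y^{(2)}+y^{(N)}\big)^2.$$

The coordinates $3,\dots,N-1$ decouple. We start them at zero and write vectors and matrices in the coordinates $1,2,N$ only. Let $y_0=t(1,1,1)$. The step is

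$$y_{k+1}=A_k^{-1}\big[(A_k-I)y_k-\nabla\psi(y_k)\big].\tag{14}$$

Let $\mathcal C$ be the set of integer vectors whose entries are all nonnegative or all nonpositive, and whose last two entries have a nonzero sum. We prove by induction that

$$y_k=c_kt^{m_k}+O(t^{m_k+1}),\qquad c_k\in\mathcal C.$$

*The steps with $\nu=0$.* Modulo $t^2$, the three vectors $e$ of the first cycle are

$$(1,2t,2t),\qquad(0,1+t,t),\qquad(0,0,1+t),$$

with denominators $1$, $1+t$, $1+t$. At $k=N-1$ the matrix $A_k$ is the exact Hessian, and (14) gives $c_N=(2,2,2)$.

The first rank-one term is replaced at $k=N$ and the second at $k=N+1$. Modulo $t^2$, the new terms are $v_1v_1^T$ and $v_2v_2^T$. Hence $A_k-I$ equals, modulo $t^2$,

$$t\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix}\quad(k=N),\qquad t\begin{bmatrix}0&0&0\\0&0&0\\0&0&1\end{bmatrix}\quad(N<k\le2N-2).$$

By (14), $c_{N+1}=(0,4,4)$ and $c_{N+2}=\dots=c_{2N-1}=(0,0,4)$.

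*The steps with $\nu\ge N$.* Put $\sigma=y_\nu^{(2)}+y_\nu^{(N)}$. By induction, $\sigma=\gamma t^{m_\nu}+O(t^{m_\nu+1})$ with a nonzero integer $\gamma$. We compute modulo $t^{m_\nu+1}$. To this accuracy, the Hessian of $f$ equals $I$ at all iterates with index greater than $\nu$. In the cycle beginning at $\nu$, formula (9) gives

$$\begin{aligned}r_\nu&=(1,0,0),& e_\nu&=(1,\sigma,\sigma),\\ r_{\nu+1}&=(-\sigma,1,0),& e_{\nu+1}&=r_{\nu+1},\\ r_{\nu+N-1}&=(-\sigma,-\sigma,1),& e_{\nu+N-1}&=r_{\nu+N-1},\end{aligned}$$

and all denominators equal 1. The second index of $e$ is omitted because nothing depends on it here. The replacement terms from the next cycle are again $v_1v_1^T$ and $v_2v_2^T$. Therefore $A_k-I=-\sigma K+O(t^{m_\nu+1})$, where $K$ is

$$\begin{bmatrix}0&0&0\\0&0&1\\0&1&0\end{bmatrix},\qquad\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad\begin{bmatrix}0&0&1\\0&0&1\\1&1&0\end{bmatrix}$$

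for $k=\nu+N-1$, for $k=\nu+N$, and for $k>\nu+N$, respectively.

Each of these matrices maps $\mathcal C$ into itself. The term $\nabla\psi(y_k)$ in (14) is $O(t^{2m_k})$, and $2m_k>m_k+m_\nu$. Thus $c_{k+1}=-\gamma Kc_k\in\mathcal C$, which completes the induction. In particular $\|c_k\|\ge1$, and Lemma 4 applies with $g_k=\tau_N^k$. ∎

*Remark.* The last example needs three tangent directions. For $n-r=2$ and $\kappa\ge1$ we have proved only that the order is at least $\tau_2$, and we do not claim that this value is exact.
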